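# A Sharp Timescale Hierarchy for Lipschitz Stochastic Approximation under Gaussian Excitation with Applications to Stochastic Hybrid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case probability that a stochastic approximation misses a fixed accuracy after $n$ steps is characterized in terms of its number of timescales. The schemes considered evolve in a cube of fixed dimension, have uniformly bounded and Lipschitz drifts and outputs, use deterministic step sizes, and receive Gaussian noise in every coordinate. For any compact, finite-dimensional family of problems whose accuracy requirement is stricter than continuous selections can meet, every scheme with $m$ step-size sequences fails with probability at least $\exp(-Kn^{(3m-1)/(3m+1)})$. Given bounded, unbiased samples of the problem parameter, this exponent is attained for every $m$ by a scheme with time-varying drift and non-monotone step sizes. Under the same noise, a two-timescale hybrid scheme with state-triggered jumps fails with probability at most $\exp(-cn)$. In this model, each additional timescale therefore improves the exponent, and no finite number of timescales replaces the jumps. The results are illustrated on a double-well objective.

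## I. Introduction

This work measures what additional timescales and state-triggered jumps contribute to a stochastic approximation. The two are combined by Crisafulli and Teel [1], who carry the limit-set theory of [2] for hybrid inclusions over to the two-timescale setting of [3] and [4], so that jumps can be triggered by a fast estimate of a noisy quantity. Their results show that a stochastic hybrid algorithm can inherit the limiting behavior of a deterministic one. They leave open whether it can do anything that an algorithm without jumps, or with fewer timescales, cannot.

In deterministic control, the case for jumps is topological. Small adversarial disturbances can hold the state near the boundary between two basins of attraction, and hysteresis prevents this [5], [6]. Random noise appears to remove the difficulty, since stochastic approximations avoid linearly unstable equilibria [7] and leave strict saddles quickly [8]. We show that the difficulty survives in the failure probability, and we determine its size.

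Consider a compact, finite-dimensional family of problems, observed through bounded unbiased samples, and a tolerance below the best that a continuous selection of answers can achieve. Among Lipschitz schemes on a cube, with deterministic step sizes and Gaussian noise in every coordinate, the best worst-case performance is as follows. The last row allows state-triggered jumps.

| Scheme | Order of $-\log$(failure probability) | Order of steps needed for confidence $1-\delta$ |
|---|---|---|
| one timescale | $n^{1/2}$ | $\log^{2}(1/\delta)$ |
| two timescales | $n^{5/7}$ | $\log^{7/5}(1/\delta)$ |
| $m$ timescales | $n^{(3m-1)/(3m+1)}$ | $\log^{(3m+1)/(3m-1)}(1/\delta)$ |
| two timescales, with jumps | $n$ | $\log(1/\delta)$ |

The lower bound on the failure probability makes no stability, hyperbolicity, or ergodicity assumption on the mean dynamics. The step sizes may be irregular and unordered, and resets at predetermined times are allowed. The noise in every coordinate is a substantive restriction, and only a weaker bound (Proposition 2) is proved without it. The schemes that attain the exponents use time-varying drifts and non-monotone step sizes. They are built to establish sharpness, with no attempt at good constants.

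The closest earlier idea is the metastability principle of Marino [9] and Lamport [10]: a continuous device cannot make a discrete decision in bounded time for all inputs. That principle does not distinguish between numbers of timescales. Small-noise analyses describe escape from an equilibrium [11], [12] and the convergence time of constant-step stochastic gradient descent [13], for given dynamics. Oracle lower bounds [14] and recent finite-time results for several timescales [15], [16] concern expected errors. To our knowledge, the hierarchy above is new, including the case $m=1$ for arbitrary step sizes. Its proof combines the change of measure used in large deviation lower bounds [11] with a vector balancing theorem of Bárány and Grinberg [17]. The hybrid bound is the elementary part, and uses the architecture of [1] with the hysteresis switching of [18]. Most proofs are given in the Appendix.

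*Notation:* The Euclidean norm is $|\cdot|$, and $\Pi$ is the coordinatewise projection onto $[-1,1]$. An interval of steps $[a,b)$ is the set $\{a,\ldots,b-1\}$, and has length $b-a$. The letters $K$ and $c$ denote positive constants that may change from line to line. For $m\ge1$, let
$$\gamma_m:=\frac{3m-1}{3m+1}.$$

## II. Multi-Timescale Stochastic Approximations

### A. Problems and the Selection Gap

A problem is indexed by an unknown parameter $\theta\in\Theta$, and the quality of an answer $q\in Q$ is measured by a loss $L(\theta,q)$.

**Assumption 1.** The following hold:

- The set $\Theta\subset[-1,1]^p$ is nonempty and compact, and $Q=[-1,1]^{d_q}$.
- The function $L:\Theta\times Q\to\mathbb R$ is continuous, and $\min_{q\in Q}L(\theta,q)=0$ for each $\theta$.
- The random elements $\{y_k\}_{k\ge0}$ are i.i.d. The *sample* $g(\theta,y)\in\mathbb R^p$ is bounded, continuous in $\theta$, measurable in $y$, and satisfies $\mathbb E[g(\theta,y_k)]=\theta$.

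**Definition 1.** The *selection gap* is
$$\varepsilon^*:=\inf\Big\{\max_{\theta\in\Theta}L(\theta,s(\theta))\;:\;s:\Theta\to Q\text{ is continuous}\Big\}.$$

If each $L(\theta,\cdot)$ has a unique minimizer, that minimizer is continuous in $\theta$, and $\varepsilon^*=0$. Section VI gives two problems with $\varepsilon^*>0$.

### B. Lipschitz Schemes

Let $Z:=[-1,1]^d$, with its coordinates partitioned into $m$ nonempty blocks. Consider the recursion
$$z_{k+1}=\Pi_k\Big(z_k+H_k\big(f_k(z_k,\theta,y_k)+\sigma w_k\big)\Big),\qquad q_k=o_k(z_k),\tag{1}$$
where $z_0\in Z$ is fixed and the diagonal matrix $H_k$ multiplies block $i$ by the step size $h_{i,k}$. Only the drift $f_k$ depends on $\theta$.

**Assumption 2.** There are constants $\ell,\sigma>0$ such that, for all $k\geq0$:

- The step sizes $h_{i,k}\in[0,1]$ are deterministic.
- The drift satisfies $|f_k|\le\ell$, and is $\ell$-Lipschitz in $z$, continuous in $\theta$, and measurable in $y$.
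- The output map $o_k:Z\to Q$ is $\ell$-Lipschitz.
- The map $\Pi_k$ acts on each coordinate by a nondecreasing, $1$-Lipschitz function from $\mathbb R$ to $[-1,1]$.
- The vectors $w_k\in\mathbb R^d$ are i.i.d. standard Gaussian and independent of $\{y_k\}$.

We call (1) under Assumption 2 an *$m$-timescale Lipschitz scheme*. The choice $\Pi_k=\Pi$ gives projected stochastic approximation. A constant component of $\Pi_k$ gives a scheduled reset, such as a periodic restart of momentum.

**Definition 2.** The *failure probability* at tolerance $\varepsilon$ is
$$\delta_n(\varepsilon):=\sup_{\theta\in\Theta}\mathbb P_\theta\big(L(\theta,q_n)>\varepsilon\big).$$
A scheme is *sample-based* if its drift depends on $(\theta,y)$ only through $g(\theta,y)$. Its step sizes are *$m$-timescale admissible* if each sequence is positive, tends to zero, and is not summable, and $h_{i+1,k}/h_{i,k}\to0$ for $i<m$.

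For $m=2$ this is the admissibility condition of [1]. Neither property is required in the lower bounds.

## III. Reliability of Lipschitz Schemes

### A. Continuous Skeletons

The *clock* of block $i$ on an interval $I$ is $\sum_{k\in I}h_{i,k}$. The block is *active* on $I$ if this clock is positive.

**Definition 3.** An interval $[a,b)$ is *$(B,\eta)$-regular* if there is a continuous map $S:Z\times\Theta\to Z$, called a *skeleton*, such that, for every $(z,\theta)$, the solution of (1) started from $z_a=z$ satisfies
$$\mathbb P_\theta\big(|z_b-S(z,\theta)|\le\eta\big)\ge e^{-B}.$$

Given an integer $r\ge2$, define
$$N_j:=r^{3j+1},\qquad B_j:=r^{3j-1}.\tag{2}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is a $K$, depending only on $(d,\ell,\sigma)$, such that, for all $r\ge2$ and $1\le j\le m$, every interval of length at most $N_j$ with at most $j$ active blocks is $(KB_j,K/r)$-regular.*

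The powers in (2) arise as follows. Making the noise imitate an input $u_k$ costs about $\sum|u_k|^2$ in log-probability. Concealing an error of size $1/r$ for $N$ steps therefore costs $N/r^2$. The same budget can overwrite the whole state on a stretch of $N/r^2$ steps, unless some block has a small clock there. Such a block moves by about $1/r$ on stretches of $N/r^3$ steps, where it can be treated as frozen. Each timescale thus accounts for a factor $r^3$.

### B. Lower Bound

The first main result follows from the fact that a skeleton is a continuous selection.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\varepsilon^*$. Then*
$$\delta_n(\varepsilon)\ge\exp(-Kn^{\gamma_m})\qquad\forall n\ge n_0,$$
*where $K$ depends only on $(d,\ell,\sigma)$, and $n_0$ depends only on these constants, $L$, and $\varepsilon$.*

Since the constants are uniform, tuning the step sizes and drifts to the horizon $n$ does not avoid the bound.

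When some coordinates are free of noise, the following quantitative form of the metastability argument of [9], [10] is still available.

**Proposition 2.** *Let the conditions of Theorem 1 hold, except that $\{w_k\}$ may have any law not depending on $\theta$, including $w_k\equiv0$. Let each $f_k$ also be $\ell$-Lipschitz in $\theta$. Then there is a $c>0$ such that, for all $n$,*
$$\delta_n(\varepsilon)\ge c\exp\Big(-p\ell\sum_{k<n}\max_ih_{i,k}\Big).$$
*In particular, $\delta_n(\varepsilon)\ge e^{-o(n)}$ if the step sizes tend to zero.*

## IV. Sharpness of the Exponents

### A. Nested Decision Routines

The basic task is to move a scalar away from zero while preserving its sign if it is already far from zero. We do this with a cascade of bistable elements, a familiar device in synchronizer circuits, in which each level uses the next faster level to break ties.

Consider scalars $x_1,\ldots,x_m\in[-1,1]$, with *level* $x_i$ in block $i$. Set $x_0:=0$ and $\Pi_k=\Pi$. For $r\geq4$, each level has three modes.

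| Mode of level $i$ | Drift | Step size |
|---|---|---|
| latch | $8x_i+x_{i-1}$ | $16/B_i$ |
| read (for $i<m$) | $x_{i+1}$ | $3/(rB_i)$ |
| rest | $0$ | $0$ |

Whenever a level is instructed to latch or read, all levels of smaller index latch and all levels of larger index rest.

The routine $\mathsf R_1$ instructs level $1$ to latch for $N_1$ steps. For $j\ge2$, the routine $\mathsf R_j$ consists of $r^3$ rounds, each with three stages:

1. Level $j-1$ reads for $N_{j-1}$ steps.
2. The routine $\mathsf R_{j-1}$ is run.
3. Level $j$ latches for $N_{j-1}$ steps.

By induction, $\mathsf R_j$ takes $(2j-1)N_j$ steps. Its schedule does not depend on the state.

**Lemma 1.** *For each $\sigma>0$ and $m\geq1$ there are $c,r_0>0$ such that the following holds for all $r\ge r_0$, all $j\le m$, and every initial state. With probability at least $1-e^{-cB_j}$, the routine $\mathsf R_j$ ends with $|x_j|\ge5/8$ and, if it began with $|x_j|\ge3/4$, with the sign of $x_j$ unchanged.*

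### B. Upper Bound

Running these routines on a finite list of candidate answers gives the second main result.

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon,\sigma>0$ and $m\ge1$. There exist a sample-based $m$-timescale Lipschitz scheme with noise level $\sigma$, time-varying drift, and $m$-timescale admissible step sizes, and a $c>0$, such that*
$$\delta_n(\varepsilon)\le\exp(-cn^{\gamma_m})$$
*for all sufficiently large $n$.*

**Remark 1.** One scheme, with fixed $d$ and $\ell$, serves all horizons. Theorem 1 also applies to the smaller class with time-invariant drifts and monotone step sizes, but we do not claim that it is sharp within that class.

## V. Reliability of Two-Timescale Hybrid Schemes

Extend $L$ continuously to $[-1,1]^p\times Q$. After subtracting its minimum over $q$, the extension satisfies $\min_qL(\xi,q)=0$ for every $\xi$. Define the flow set, jump set, and jump map by
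$$C:=\{(q,\xi):L(\xi,q)\le\varepsilon/2\},\qquad D:=\{(q,\xi):L(\xi,q)\ge\varepsilon/2\},$$
$$G(q,\xi):=\{q'\in Q:L(\xi,q')\le\varepsilon/4\}\times\{\xi\}.$$
The two sets are closed, and $G$ has a compact graph and nonempty values. Given any bounded, measurable slow drift $v$, consider
$$\begin{aligned}(q,\xi)&\in C&&\begin{cases}q^+=\Pi\big(q+h_{s,k}(v(q,g(\theta,y_k))+\sigma w_{s,k})\big)\\ \xi^+=\Pi\big(\xi+h_{f,k}(g(\theta,y_k)-\xi+\sigma w_{f,k})\big)\end{cases}\\ (q,\xi)&\in D&&\ (q^+,\xi^+)\in G(q,\xi).\end{aligned}\tag{3}$$
Here $k$ counts flow steps, the noise is as in Assumption 2, $h_{f,k}=1/(k+1)$, and $h_{s,k}=h_{f,k}/\log(k+3)$. These step sizes are two-timescale admissible. As in [1], membership in $C$ and $D$ is evaluated using a fast estimate.

Fix an initial state, and resolve the non-uniqueness in (3) by a measurable rule that depends only on the state. Since $C\cup D$ is the whole state space and $G(D)\subset C\setminus D$, every jump is followed by a flow step. Let $(q_n,\xi_n)\in C$ be the state from which the flow step with index $n$ is taken, and define $\delta_n(\varepsilon)$ as before.

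**Theorem 3.** *Let Assumption 1 hold and $\varepsilon,\sigma>0$. There are $c,K>0$ such that, for all sufficiently large $n$, the scheme (3) satisfies $\delta_n(\varepsilon)\le e^{-cn}$ and, if $\varepsilon<\varepsilon^*$, also $\delta_n(\varepsilon)\ge e^{-Kn}$.*

The slow drift plays no part in the upper bound. The gain comes from the state-triggered discontinuity, which Assumption 2 excludes from both the update and the output.

Let $n(\delta)$ be the least $n$ such that $\delta_k(\varepsilon)\le\delta$ for all $k\ge n$.

**Corollary 1.** *Let Assumption 1 hold, fix $\sigma>0$, and let $\delta\to0$.*

1. *If $0<\varepsilon<\varepsilon^*$, the smallest order of $n(\delta)$ over $m$-timescale Lipschitz schemes is $\log^{1/\gamma_m}(1/\delta)$, whereas (3) has order $\log(1/\delta)$.*
2. *If $\varepsilon>\varepsilon^*$, some sample-based one-timescale Lipschitz scheme has $n(\delta)=O(\log(1/\delta))$.*

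## VI. Example - Nonconvex Stochastic Optimization

### A. A Tilted Double Well

Let $\Theta=Q=[-1,1]$ and $\Psi_\theta(q):=q^4-q^2-\theta q$. Let $y_k$ be uniform on $\{-1,1\}$ and $g(\theta,y):=\theta+y$. Then $\Psi_\theta=\frac12(\Psi_{\theta-1}+\Psi_{\theta+1})$ is a finite sum. Its stochastic gradient $\Psi'_{\theta+y}(q)=4q^3-2q-g(\theta,y)$ carries the same information as a sample. We ask only for approximate second-order stationarity:
$$L(\theta,q):=|\Psi_\theta'(q)|+\max\{0,-\Psi_\theta''(q)\}.$$

Projected stochastic gradient descent with Gaussian gradient noise is
$$q^+=\Pi\big(q+h_k(-\Psi'_{\theta+y_k}(q)+\sigma w_k)\big).\tag{4}$$
A projected version of the filtered heavy-ball flow of [1], with damping $\kappa>0$ and noise in each update, is
$$\begin{aligned}q^+&=\Pi\big(q+h_{s,k}(\mu+\sigma w_{1,k})\big),\\ \mu^+&=\Pi\big(\mu+h_{s,k}(-\kappa\mu-\chi+\sigma w_{2,k})\big),\\ \chi^+&=\Pi\big(\chi+h_{f,k}(\Psi'_{\theta+y_k}(q)-\chi+\sigma w_{3,k})\big).\end{aligned}\tag{5}$$

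**Theorem 4.** *Let $0<\varepsilon\le2/5$ and $\sigma>0$, and let the step sizes in (4) and (5) be any deterministic sequences in $[0,1]$. For all sufficiently large $n$:*

1. *The scheme (4) has $\delta_n(\varepsilon)\ge\exp(-K\sqrt n)$.*
2. *The scheme (5), with $\mu$ reset to zero at any predetermined set of steps, has $\delta_n(\varepsilon)\ge\exp(-Kn^{5/7})$.*
3. *The hybrid scheme (3), with the drift of (4) as its slow drift, has $\delta_n(\varepsilon)\le\exp(-cn)$.*

*Proof.* Since $\Psi'_\theta(-1)<0<\Psi'_\theta(1)$, the minimum of $\Psi_\theta$ on $Q$ is interior, so Assumption 1 holds. Let $s:\Theta\to Q$ be continuous. If $s(\theta)=0$ for some $\theta$, then $L(\theta,s(\theta))\ge2$. Otherwise $s$ has a constant sign, which by symmetry may be taken positive, and
$$L(-1,s(-1))\ge\min_{q\ge0}(4q^3-2q+1)=1-\frac4{3\sqrt6}>\frac25.$$
Hence $\varepsilon^*>2/5$. The first two claims are Theorem 1 with $m=1$ and $m=2$, and the third is Theorem 3. ∎

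### B. Leading Eigenvectors

Let $\Theta$ be the unit circle and $Q=[-1,1]^2$. Let $L(\theta,q)$ be the distance from $q$ to the two unit leading eigenvectors of
$$\begin{bmatrix}\theta_1&\theta_2\\ \theta_2&-\theta_1\end{bmatrix}.$$
As complex numbers, these eigenvectors are the square roots of $\theta$. Suppose a continuous $s$ had loss less than $1$ everywhere. Choosing the eigenvector that has positive inner product with $s(\theta)$ would give a continuous square root on the circle, which does not exist. Since $s\equiv0$ has loss $1$, we get $\varepsilon^*=1$. Given samples as in Assumption 1, the hierarchy therefore holds for every $\varepsilon\in(0,1)$, although the eigenvalue gap is constant.

## Appendix

Through the proof of Theorem 1, the constants $K$ and $c$ depend only on $(d,\ell,\sigma)$, and we assume without loss of generality that $\ell\ge\max\{1,\sigma\}$. The first lemma is a form of the well-known Lipschitz property of reflection in an interval.

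**Lemma A.1.** *Let $t_k\in[0,1]$, $\zeta_k\in\mathbb R$, and $U_k:=\sum_{l<k}\zeta_l$. If $e_{k+1}=t_ke_k+\zeta_k$ for all $k$, or $e_{k+1}=t_k(e_k+\zeta_k)$ for all $k$, then $|e_k|\le|e_0|+2\max_{l\le k}|U_l|$.*

*Proof.* In the first case, $e_{k+1}-U_{k+1}=t_k(e_k-U_k)-(1-t_k)U_k$. In the second, the same identity holds with $U_{k+1}$ in the last term. Thus $e_k-U_k$ lies in the convex hull of $e_0,-U_0,\ldots,-U_k$. ∎

**Lemma A.2.** *Let $\Delta_1,\ldots,\Delta_M\in\mathbb R^d$ be independent and centered, with $|\Delta_l|\le\beta$. Then*
$$\mathbb P\Big(\max_{t\le M}\Big|\sum_{l\le t}\Delta_l\Big|\le(4d+2)\beta\Big)\ge\tfrac34M^{-M}.$$

*Proof.* We use the following theorem of [17]. If $V_1,\ldots,V_M\subset\mathbb R^d$ are finite sets of vectors of norm at most $R$, each with $0$ in its convex hull, then there are $v_l\in V_l$ with $|\sum_{l\le t}v_l|\le2dR$ for all $t$.

For completeness, we recall its proof. At stage $t$, choose probability weights on each of $V_1,\ldots,V_t$ whose barycenters sum to zero, retaining all point masses from the previous stage. Such choices form a nonempty polytope, and we take an extreme point. At most $d$ of its weight vectors fail to be point masses, since otherwise a linear dependence would allow a two-sided perturbation. After stage $M$, choose the remaining $v_l$ arbitrarily. The $t$-th partial sum then differs from the zero sum of stage $t$ in at most $d$ terms, each by at most $2R$.

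Now take $M$ independent copies of each $\Delta_l$, with average $\bar\Delta_l$. Since $\sum_l\mathbb E|\bar\Delta_l|^2\le\beta^2$, Kolmogorov's inequality shows that all partial sums of the $\bar\Delta_l$ have norm at most $2\beta$ with probability at least $3/4$. On this event, apply the theorem to the copies minus their averages, with $R=2\beta$. One of the $M^M$ ways of choosing a copy for each $l$ then has all partial sums bounded by $(4d+2)\beta$. Each fixed choice has the law of $(\Delta_1,\ldots,\Delta_M)$, so a union bound gives the claim. ∎

An *input* is a sequence $u_k\in\mathbb R^d$ such that $u_k$ is a measurable function of $y_k$ and the noise at earlier steps. The *controlled process* $z^u$ solves (1) with $\sigma w_k+u_k$ in place of $\sigma w_k$.

**Lemma A.3.** *Suppose that, on an event $\mathcal G$, the controlled process on $[a,b)$ satisfies $z^u_b\in A$ and $\sum_k|u_k|^2\le E$, where $A$ is a Borel set and $E$ is a constant. Then*
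$$\mathbb P(z_b\in A)\ge e^{-E/\sigma^2}\,\mathbb P(\mathcal G)^2.$$

*Proof.* Set the input to zero from the first step at which $\sum|u_k|^2$ would exceed $E$. This gives an input that is unchanged on $\mathcal G$. Let
$$\Lambda:=\exp\Big(-\sum_k\frac{\langle u_k,w_k\rangle}\sigma-\sum_k\frac{|u_k|^2}{2\sigma^2}\Big).$$
By successive conditioning, $\Lambda\,d\mathbb P$ is a probability measure under which $\{(y_k,w_k+u_k/\sigma)\}$ has the original law of the noise. Hence $\mathbb P(z_b\in A)\ge\mathbb E[\Lambda1_{\mathcal G}]$. The same conditioning gives $\mathbb E[\Lambda^{-1}]\le e^{E/\sigma^2}$. Finally, $\mathbb P(\mathcal G)^2\le\mathbb E[\Lambda1_{\mathcal G}]\,\mathbb E[\Lambda^{-1}]$ by the Cauchy–Schwarz inequality. ∎

**Lemma A.4.** *Suppose at most one block is active on $[a,b)$, with clock $\tau$. Let $\bar f_k(z,\theta):=\mathbb E[f_k(z,\theta,y_k)]$ and $\bar z_{k+1}:=\Pi_k(\bar z_k+H_k\bar f_k(\bar z_k,\theta))$, with $\bar z_a=z_a$. For $0<\eta\le1/2$,*
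$$\mathbb P(|z_b-\bar z_b|\le\eta)\ge\exp\big(-K(\tau+\log(1/\eta))\big).$$
*In particular, $[a,b)$ is $(K(\tau+\log(1/\eta)),\eta)$-regular.*

*Proof.* The error $e_k:=z_k-\bar z_k$ vanishes outside the active block, whose step size we write as $h_k$. Within that block,
$$|e_{k+1}|\le|v_k+h_k\zeta_k+h_k\sigma w_k|.$$
Here $v_k$ is determined by the past and satisfies $|v_k|\le(1+\ell h_k)|e_k|$. The vector $\zeta_k$ is the active part of $f_k(z_k,\theta,y_k)-\bar f_k(z_k,\theta)$. It has conditional mean zero and conditional second moment at most $\ell^2$.

Given $P_b\in(0,1]$, define backward in time
$$R_k:=P_{k+1}+\sigma^2h_k^2,\qquad P_k:=R_k/(1+\ell h_k)^2.$$
Since $\ell\ge\sigma$, every $P_k\le1$. Let $V_k:=\exp(-|e_k|^2/(2P_k))$. Integrating over $w_k$, and then applying Jensen's inequality in $y_k$, gives
$$\mathbb E[V_{k+1}\mid\text{past}]\ge\Big(\frac{P_{k+1}}{R_k}\Big)^{d/2}\exp\Big(-\frac{|v_k|^2+\ell^2h_k^2}{2R_k}\Big)\ge\Big(\frac{P_{k+1}}{R_k}\Big)^{\alpha}V_k,$$
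where $\alpha:=d/2+\ell^2/(2\sigma^2)$. The last step uses $\sigma^2h_k^2/R_k\le\log(R_k/P_{k+1})$. The product telescopes:
$$\prod_k\frac{P_{k+1}}{R_k}=\frac{P_b}{P_a}\prod_k(1+\ell h_k)^{-2}\ge P_be^{-2\ell\tau}.$$
As $V_a=1$, it follows that
$$\mathbb P(|e_b|\le\eta)\ge P_b^\alpha e^{-2\alpha\ell\tau}-e^{-\eta^2/(2P_b)}.$$
Take $P_b=\eta^2/(2J)$ with $J=K(\tau+\log(1/\eta))$. For $K$ large, the right side is at least $e^{-J/2}-e^{-J}\ge e^{-J}$. The skeleton is $\bar z_b$, which is continuous in $(z_a,\theta)$. ∎

**Lemma A.5.** *Suppose every block that is active on $[a,b)$ has clock at least $1$ on a final subinterval $[a',b)$ of length $N$. Then $[a,b)$ is $(K(N+\log(1/\eta)),\eta)$-regular for $0<\eta\le1/2$.*

*Proof.* Use no input before $a'$. Consider an active coordinate $x$, with step sizes $h_k$ and with $\pi_k$ its component of $\Pi_k$. Define
$$\hat x_{k+1}:=\pi_k(\hat x_k),\qquad\bar x_{k+1}:=\pi_k(\bar x_k+h_kv_k),$$
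from $\hat x_{a'}=0$ and $\bar x_{a'}=x_{a'}$. Here $v_k\in[-1,1]$ brings $\bar x_k+h_kv_k$ as close as possible to $\hat x_k$, with $v_k=0$ if $h_k=0$. Then
$$|\bar x_{k+1}-\hat x_{k+1}|\le\max\{0,|\bar x_k-\hat x_k|-h_k\}.$$
The initial difference is at most $1$, so $\bar x_b=\hat x_b$, which is a constant.

On $[a',b)$, choose the input that replaces the drift of each active coordinate by its $v_k$. It satisfies $\sum|u_k|^2\le KN$. Conditionally on $z_{a'}$, the active coordinates are now independent scalar schemes with clocks at most $N$. By Lemma A.4, all of them end within $\eta/\sqrt d$ of their values $\hat x_b$ with probability at least $\exp(-K(N+\log(1/\eta)))$. The inactive coordinates of $z_b$ are deterministic, continuous functions of $z_a$. Lemma A.3 completes the proof. ∎

**Lemma A.6.** *Suppose block $i$ has clock at most $\rho$ on an interval $I$ of length $N$. If $I$ is $(B,\eta)$-regular for the scheme obtained by setting $h_{i,k}=0$ on $I$, then it is $(2B+K(1+N\rho^2),\eta+K\rho)$-regular for the original scheme.*

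*Proof.* Let $\tilde z$ be the modified process, with the same initial state and noise. Use the input $f_k(\tilde z_k,\theta,y_k)-f_k(z^u_k,\theta,y_k)$ outside block $i$, and zero input in block $i$. Then $z^u$ and $\tilde z$ agree outside block $i$, and
$$|z^u_k-\tilde z_k|\le\sum_{l\in I}h_{i,l}\big(\ell+\sigma|w_l^{(i)}|\big),$$
where $w^{(i)}$ is the Gaussian noise in block $i$. By Markov's inequality, the right side is at most $(\ell+2\sigma\sqrt d)\rho$ with probability at least $1/2$. This event is independent of $\tilde z$, which does not depend on $w^{(i)}$.

Thus, with probability at least $e^{-B}/2$, the process $z^u$ ends within $\eta+K\rho$ of the skeleton of the modified scheme, and $\sum|u_k|^2\le KN\rho^2$. Apply Lemma A.3. ∎

The next lemma is the central step. Its accuracy does not deteriorate with the number of intervals, and it requires no bound on the modulus of continuity of the skeletons.

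**Lemma A.7.** *Let $I_1,\ldots,I_M$ be consecutive nonempty intervals of total length $N$, with $I_l$ being $(b_l,\eta)$-regular. Their union is $(B,K\eta)$-regular, where*
$$B=2\sum_lb_l+2M\log M+1+KN\eta^2.$$

*Proof.* Let $X_l(z,\theta)$ be the random terminal state on $I_l$ from the initial state $z$, and let $S_l$ be a skeleton. Choose a continuous $\varphi:\mathbb R_{\ge0}\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$W_l:=\varphi\big(|X_l-S_l|/\eta\big),\qquad\bar S_l(z,\theta):=\frac{\mathbb E[W_lX_l]}{\mathbb E[W_l]}.$$
The denominator is at least $e^{-b_l}$. By dominated convergence and convexity of $Z$, the map $\bar S_l$ is continuous with values in $Z$. Moreover, $|\bar S_l-S_l|\le2\eta$.

Define $s_0:=z$ and $s_l:=\bar S_l(s_{l-1},\theta)$. The point $s_M$ is continuous in $(z,\theta)$ and will be the skeleton of the union.

Fix $(z,\theta)$ and let $\Delta_l:=X_l(s_{l-1},\theta)-s_l$, which depends only on the noise in $I_l$. Reweight the noise in each $I_l$ by the density $W_l/\mathbb E[W_l]\le e^{b_l}$, evaluated at $(s_{l-1},\theta)$. Under the resulting product measure, the $\Delta_l$ are independent, centered, and bounded by $4\eta$. Lemma A.2 and the bounds on the densities show that the event
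$$\mathcal G:=\Big\{\max_t\Big|\sum_{l\le t}\Delta_l\Big|\le4(4d+2)\eta\Big\}$$
has probability at least $\frac34M^{-M}e^{-\sum_lb_l}$ under the original measure.

Let $\tilde z$ follow (1), except that its value at the end of each $I_l$ is replaced by $s_l$. Use the input
$$u_k:=f_k(\tilde z_k,\theta,y_k)-f_k(z^u_k,\theta,y_k).$$
Then $z^u$ and $\tilde z$ receive the same increment before $\Pi_k$ is applied. The components of $\Pi_k$ are nondecreasing and $1$-Lipschitz, so each coordinate $e$ of $z^u-\tilde z$ satisfies $e_{k+1}=t_ke_k+\zeta_k$ with $t_k\in[0,1]$. Here $\zeta_k$ is the corresponding coordinate of $\Delta_l$ at the last step of $I_l$, and is zero otherwise.

By Lemma A.1, on $\mathcal G$ we have $|z^u_k-\tilde z_k|\le K\eta$ throughout. Hence $z^u$ ends within $K\eta$ of $s_M$, and $\sum|u_k|^2\le KN\eta^2$. Apply Lemma A.3. ∎

*Proof of Proposition 1.* We use induction on $j$, over all schemes with the given $(d,\ell,\sigma)$. Let $[a,b)$ be as in the statement. If no block is active, the claim is immediate.

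Otherwise, cut the interval backward as follows, starting from $t=b$.

- If some active block has clock less than $1$ on $[a,t)$, record $[a,t)$ as a *segment* and stop.
- If not, let $t'$ be the largest integer such that every active block has clock at least $1$ on $[t',t)$. If $t-t'\le B_j$, call $[a,t)$ the *head* and stop. If $t-t'>B_j$, record $[t',t)$ as a segment and repeat with $t'$ in place of $t$.

Empty intervals are discarded. There are at most $N_j/B_j+1=r^2+1$ segments. By maximality of $t'$ and $h_{i,k}\le1$, on each segment one of the blocks active on $[a,b)$ has clock at most $2$. Call it the *slow block* of that segment. The head, if present, is $(KB_j,1/r)$-regular by Lemma A.5.

Suppose $j=1$. The union of the segments has clock at most $2r^2+2$, so it is $(KB_1,1/r)$-regular by Lemma A.4. Lemma A.7, with $M\le2$ and $N_1/r^2=B_1$, gives the claim.

Suppose $j\ge2$. In each segment, repeatedly remove the longest initial interval on which the slow block has clock at most $1/r$, followed by one further step. Each such pair uses more than $1/r$ of the clock, so this produces at most $4r+1$ pieces per segment. Also cut these pieces at the times $a+lN_{j-1}$, $l\ge1$. Including the head, the number of intervals is
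$$M\le(r^2+1)(4r+1)+r^3+1\le7r^3.$$

Each interval other than the head is of one of two kinds.

- It is a single step $k$. Since $\mathbb P(|f_k+\sigma w_k|\le1/r)\ge cr^{-d}$, it is $(K\log r,1/r)$-regular, with skeleton $\Pi_k(z)$.
- It has length at most $N_{j-1}$, and its slow block has clock at most $1/r$. Setting the step sizes of that block to zero leaves at most $j-1$ active blocks, so the induction hypothesis and Lemma A.6 apply.

Since $N_{j-1}/r^2=B_{j-1}$, intervals of both kinds are $(KB_{j-1},K/r)$-regular. By Lemma A.7, $[a,b)$ is $(B,K/r)$-regular with
$$B\le K\big(B_j+r^3B_{j-1}+r^3\log r+N_j/r^2\big)\le KB_j.$$
There are at most $m\le d$ induction steps, so the final constant depends only on $(d,\ell,\sigma)$. ∎

*Proof of Theorem 1.* For $n\ge2$, take $r=\lceil n^{1/(3m+1)}\rceil$. Then $n\le N_m$ and $B_m\le Kn^{\gamma_m}$. Let $S$ be the skeleton of $[0,n)$ from Proposition 1, and set $s(\theta):=o_n(S(z_0,\theta))$. Since $s$ is continuous, some $\theta$ satisfies $L(\theta,s(\theta))\ge\varepsilon^*$. For this $\theta$,
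$$\mathbb P_\theta\big(|q_n-s(\theta)|\le K/r\big)\ge\exp(-Kn^{\gamma_m}).$$
By uniform continuity of $L$, this event implies $L(\theta,q_n)>\varepsilon$ once $n\ge n_0$. ∎

From here on, constants may depend on the problem and on $\varepsilon$, $m$, and $\sigma$, but not on $n$, $r$, $\theta$, or the initial state.

*Proof of Proposition 2.* Let $\tau:=\sum_{k<n}\max_ih_{i,k}$, and fix the noise. For solutions with parameters $\theta$ and $\theta'$, the quantity $|z_k-z'_k|+|\theta-\theta'|$ grows by a factor of at most $1+\ell\max_ih_{i,k}$ per step. Thus $\theta\mapsto q_n$ is $\ell e^{\ell\tau}$-Lipschitz. In particular, it has loss at least $\varepsilon^*$ at some parameter.

Fix a deterministic $ce^{-\ell\tau}$-net of $\Theta$ with at most $Ke^{p\ell\tau}$ points. For $c$ small, uniform continuity of $L$ shows that every noise realization gives loss greater than $\varepsilon$ at some point of the net. A union bound gives the claim. ∎

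The remaining proofs use the standard maximal inequality
$$\mathbb P\big(\max_k|U_k|\ge u\big)\le2e^{-u^2/(2V)}\tag{6}$$
for partial sums $U_k$ of independent, centered, sub-Gaussian variables whose variance proxies sum to $V$.

**Lemma A.8.** *Let $k_0\geq0$, $\xi_0\in[-1,1]^p$, and*
$$\xi_{k+1}=\Pi\Big(\xi_k+\frac{g(\theta,y_k)-\xi_k+\sigma w_k}{k_0+k+1}\Big).$$
*For each $\beta>0$ there is a $c>0$ such that, whenever $k_0\le cN$,*
$$\mathbb P\Big(\max_{N\le k\le2N}|\xi_k-\theta|>\beta\Big)\le2pe^{-cN}.$$

*Proof.* Since $\Pi(\theta)=\theta$, each coordinate $e_k$ of $(k_0+k)(\xi_k-\theta)$ satisfies $e_{k+1}=t_k(e_k+\zeta_k)$. Here $t_k\in[0,1]$, and $\zeta_k$ is the corresponding coordinate of $g(\theta,y_k)-\theta+\sigma w_k$. Lemma A.1 gives $|e_k|\le2k_0+2\max_{l\le2N}|U_l|$ for $k\le2N$. Divide by $k_0+k\ge N$ and apply (6). ∎

**Lemma A.9.** *Consider $T$ steps of the recursion $x_{k+1}=\Pi(x_k+h_k(v_k+\sigma w_k))$ in $[-1,1]$, with deterministic $h_k\in[0,\bar h]$ and arbitrary $v_k$. The following statements, and their mirror images, hold.*

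(a) *Suppose $v_k\ge1$ whenever $x_k\ge1/4$. Outside an event of probability at most $2T^2\exp(-1/(32\sigma^2\bar h))$, the inequality $x_k\ge3/8$ implies $x_l\ge x_k-1/8$ for all $l\ge k$.*

(b) *Outside an event of probability at most $2\exp(-1/(32\sigma^2\sum h_k^2))$, if all $v_k\ge0$ and $\sum h_kv_k\ge3$, then $x_T\ge3/4$.*

*Proof.* Write $d_k:=h_k(v_k+\sigma w_k)$. Since $\Pi(x)\ge\min\{x,1\}$, induction gives
$$x_l\ge\min\Big\{x_k+\sum_{i=k}^{l-1}d_i,\ \min_{k<t\le l}\Big(1+\sum_{i=t}^{l-1}d_i\Big)\Big\}.\tag{7}$$

For (a), on a subinterval with clock $\tau$, the sum $\sum h_i\sigma w_i$ has variance at most $\sigma^2\bar h\tau$. Use $(1+\tau)^2\ge4\tau$ and a union bound over subintervals. Outside an event of the stated probability, every such sum has absolute value at most $(1+\tau)/8$. On any subinterval where $x_i\ge1/4$, we then have $\sum d_i\ge-1/8$. The claim follows from (7) by induction on $l$.

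For (b), apply (6) in reversed time. Outside an event of the stated probability, $|\sum_{i\ge t}h_i\sigma w_i|\le1/4$ for all $t$. Then (7) gives $x_T\ge\min\{-1+3-1/4,\,1-1/4\}=3/4$. ∎

*Proof of Lemma 1.* Throughout, $r$ is large, and factors polynomial in $r$ are absorbed by reducing $c$.

During $\mathsf R_j$, level $j$ moves only when latching. Its drift then points away from zero, with magnitude at least $1$, whenever $|x_j|\ge1/4$. By Lemma A.9(a), outside an event of probability $e^{-cB_j}$, once $|x_j|\ge3/4$ the level keeps its sign and satisfies $|x_j|\ge5/8$ until the end. It therefore suffices to prove $\mathbb P(\mathcal U)\le e^{-cB_j}$, where $\mathcal U$ is the event that $|x_j|<3/4$ throughout. On $\mathcal U$, the projection never acts on level $j$.

For $j=1$, let $h=16/r^2$. On $\mathcal U$, the final value agrees with that of the linear recursion $x^+=(1+8h)x+h\sigma w$. The latter is Gaussian with standard deviation at least $\sigma h(1+8h)^{N_1-1}\ge e^{cr^2}$. Hence $\mathbb P(\mathcal U)\le e^{-cB_1}$.

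Let $j\ge2$, and assume the lemma for $j-1$. In round $t$, let $x$ and $x'$ be the initial and final values of level $j$. Let $\nu_t$ be the largest absolute partial sum of its noise increments $(16/B_j)\sigma w_k$ in stage 3. Its clock in that stage is $16/r$, and (6) gives
$$\mathbb P(r\nu_t>u)\le2e^{-cN_{j-1}u^2}.\tag{8}$$
Call the round *good* if $\nu_t\le1/r$ and there is a sign $s\in\{-1,1\}$ such that $sx\ge-1/r$ and $sx_{j-1}\ge1/2$ throughout stage 3.

Given the past, each of the following fails with probability at most $e^{-cB_{j-1}}$.

- If $|x|\ge1/r$, stage 1 ends with $\operatorname{sign}(x)\,x_{j-1}\ge3/4$. This is Lemma A.9(b), since the clock is $3r$ and the squared step sizes sum to $9/B_{j-1}$.
- Stage 2 ends with $|x_{j-1}|\ge5/8$, and preserves the sign if it began with $|x_{j-1}|\ge3/4$. This is the induction hypothesis.
- If stage 3 begins with $|x_{j-1}|\ge5/8$, that level keeps its sign and satisfies $|x_{j-1}|\ge1/2$. This is Lemma A.9(a).

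Together with (8), these show that a round is bad with conditional probability at most $e^{-c_1B_{j-1}}$, for some $c_1>0$.

On $\mathcal U$, level $j$ stays within $144/r+\nu_t$ of $x$ during the round, because its drift is bounded by $9$. In a good round we therefore have $sx_j\ge-146/r$, and so $s(8x_j+x_{j-1})\ge1/4$ throughout stage 3 for large $r$. Since $sx\ge|x|-2/r$, it follows that
$$|x'|\ge sx+\frac4r-\frac1r\ge|x|+\frac1r.$$
Set $Y_t:=1$ for a good round and $Y_t:=-144-r\nu_t$ for a bad one. On $\mathcal U$, every round satisfies $r(|x'|-|x|)\ge Y_t$, and hence $\sum_tY_t\le r$.

Let $\lambda:=c_1B_{j-1}/292$. Since $\lambda/N_{j-1}\to0$, (8) implies $\mathbb E[e^{2\lambda r\nu_t}]\le2e^{2\lambda}$ for large $r$. The variable $\nu_t$ is independent of earlier rounds, so the Cauchy–Schwarz inequality gives
$$\mathbb E[e^{-\lambda Y_t}\mid\text{earlier rounds}]\le e^{-\lambda}+2e^{145\lambda-c_1B_{j-1}/2}=3e^{-\lambda}\le e^{-\lambda/2}.$$
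Iterating over the $r^3$ rounds and applying Markov's inequality yields
$$\mathbb P(\mathcal U)\le e^{\lambda r-\lambda r^3/2}\le e^{-cB_j},$$
because $r^3B_{j-1}=B_j$. ∎

*Proof of Theorem 2.* By compactness, there are $q^1,\ldots,q^J\in Q$ such that the sets $\Theta_a^+:=\{\theta\in\Theta:L(\theta,q^a)\le\varepsilon/2\}$ cover $\Theta$. Let $\Theta_a^-:=\{\theta\in\Theta:L(\theta,q^a)\ge\varepsilon\}$. For each $a$, these two sets are compact and disjoint. Hence there are a $\beta>0$ and Lipschitz functions $\psi_a:\mathbb R^p\to[-9,9]$ equal to $\pm9$ within distance $\beta$ of $\Theta_a^\pm$.

The state consists of an estimate $\xi$, placed in block $m$, and two *banks*. Each bank contains levels $(x_1^a,\ldots,x_m^a)$ for $a=1,\ldots,J$. Time is divided into epochs $e=0,1,\ldots$, and epoch $e$ uses $r=r_e:=2^er_0$, with $r_0$ a large integer. The banks alternate between *working* and *idle* from one epoch to the next. Every level of the idle bank uses the latch drift, with the current step size of its block.

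An epoch has two phases.

1. For $0\le k<2N_m$, with $k$ counted from the start of the epoch, block $m$ uses the step size $1/(B_m+k+1)$. The estimate $\xi$ has drift $g(\theta,y)-\xi$, each working $x_m^a$ has drift $\psi_a(\xi)$, and the faster levels latch.
2. The routine $\mathsf R_m$ is run on all $J$ copies in the working bank, and $\xi$ has zero drift.

Apply Lemma A.8 with $k_0=B_m=N_m/r^2$. Outside an event of probability $e^{-cN_m}$, we have $|\xi-\theta|\le\beta$ during the second half of phase 1. In that half, the clock of block $m$ is at least $1/3$ and its squared step sizes sum to at most $1/N_m$. By Lemma A.9(b), outside another such event, phase 1 ends with $\pm x_m^a\ge3/4$ whenever $\theta\in\Theta_a^\pm$. By Lemma 1, with probability at least $1-e^{-cB_m}$, the epoch ends with
$$|x_m^a|>\tfrac12\ \text{ for all }a,\qquad\pm x_m^a>\tfrac12\ \text{ whenever }\theta\in\Theta_a^\pm.\tag{9}$$
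This bound is uniform in $\theta$ and in the state at the start of the epoch.

We next make the step sizes positive. Within the epoch, replace each zero step size of block $i$ by $\vartheta^i$. The set of pairs of a parameter and a terminal state that violate (9) is closed. For fixed noise, the terminal state is continuous in $\vartheta$, $\theta$, and the initial state. By Fatou's lemma, the probability of violating (9) is upper semicontinuous in these variables. By compactness of $\Theta\times Z$, it is uniformly at most $2e^{-cB_m}$ for all sufficiently small $\vartheta>0$.

Choose such a $\vartheta$ for each epoch, small enough that $h_{i+1,k}/h_{i,k}\le1/r$ and $h_{i,k}\le16/B_i$ throughout. This is possible because the resting levels are always those of largest index, and consecutive nonzero step sizes already have ratio at most $r^{-3}$. Block $m$ has clock at least $1/3$ in each epoch, so the step sizes are $m$-timescale admissible.

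The output is read from the idle bank. Let $b_a:=\min\{1,\max\{0,2x_m^a+1/2\}\}$, and set
$$o:=\sum_{a=1}^Jq^a\,b_a\prod_{a'<a}(1-b_{a'})+q^1\prod_{a=1}^J(1-b_a).$$
This is a Lipschitz map into $Q$. Only finitely many drifts and output maps are used, so Assumption 2 holds with a fixed $\ell$.

Suppose (9) holds at the end of epoch $e$. By Lemma A.9(a), outside an event of probability $\exp(-cr_e^{3m-1})$, each $x_m^a$ in that bank keeps its sign and satisfies $|x_m^a|\ge3/8$ throughout epoch $e+1$. Then every $b_a$ is $0$ or $1$. At least one equals $1$, since the sets $\Theta_a^+$ cover $\Theta$, and $b_a=1$ implies $\theta\notin\Theta_a^-$. The output is therefore a point $q^a$ with $L(\theta,q^a)<\varepsilon$.

Epoch $e$ has length $(2m+1)r_e^{3m+1}$, so every $n$ in epoch $e+1$ satisfies $n\le Kr_e^{3m+1}$. Thus $r_e^{3m-1}\ge cn^{\gamma_m}$, which proves the bound. ∎

*Proof of Theorem 3.* Choose $\beta>0$ such that $|\xi-\theta|\le\beta$ implies $|L(\xi,q)-L(\theta,q)|\le\varepsilon/2$ for all $q$. Since $(q_n,\xi_n)\in C$, failure requires $|\xi_n-\theta|>\beta$. Jumps do not change $\xi$, so Lemma A.8 with $k_0=0$ gives the upper bound.

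Let $\varepsilon<\varepsilon^*$. Constant maps are continuous, so each $q\in Q$ has loss greater than $\varepsilon$ for some parameter. By compactness, finitely many open sets $A_i:=\{q:L(\theta_i,q)>\varepsilon\}$, $i\le J$, cover $Q$. For each $n$, some $i$ satisfies $\mathbb P_{\theta_1}(q_n\in A_i)\ge1/J$.

A bounded input turns the scheme with parameter $\theta_i$ into the scheme with parameter $\theta_1$, since the jumps do not depend on the parameter. The proof of Lemma A.3 uses only that the terminal state is a measurable function of the noise, so it applies to (3). It gives $\mathbb P_{\theta_i}(q_n\in A_i)\ge J^{-2}e^{-Kn}$. ∎

*Proof of Corollary 1.* The first claim follows by inverting the bounds of Theorems 1–3.

For the second, choose a continuous $s:\Theta\to Q$ whose maximum loss is less than $\varepsilon$. After extension and uniform approximation, we may take $s$ to be a Lipschitz map from $[-1,1]^p$ to $Q$ with the same property. For some $\beta>0$, we then have $L(\theta,s(\xi))\le\varepsilon$ whenever $\theta\in\Theta$ and $|\xi-\theta|\le\beta$. The recursion of Lemma A.8, with $k_0=0$ and output $q_n=s(\xi_n)$, is a sample-based one-timescale Lipschitz scheme with $\delta_n(\varepsilon)\le2pe^{-cn}$. ∎
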